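\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[ruled]{algorithm2e}
\SetKwInput{KwInput}{Input}
\SetKwInput{KwOutput}{Output}
\DeclareMathOperator{\OPT}{OPT}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\dist}{dist}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{definition}{Definition}

\title{Tight Additive Approximation for Equilibrium Transition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A mediator pays the players of a game, round by round, to move them from one Nash equilibrium to another. There is one row player with $m$ strategies, and there are $k$ column players with $n$ strategies each. Huang, Wang, Wei and Zhang showed that approximating the minimum total reward within any factor is NP-hard. They also gave an algorithm whose additive error is $O(m^2n)$ for payoffs in $[0,1]$. For such payoffs, we give a deterministic polynomial-time algorithm with additive error
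\[
O\Bigl(\min\Bigl\{k,\ m\sqrt{d\ln(em/d)}\Bigr\}\Bigr),\qquad d=\min\{m,n\}.
\]
We prove that, unless $\mathrm P=\mathrm{NP}$, this error is optimal up to an absolute constant whenever $m$, $n$ and $k$ are polynomially related, even if an arbitrary multiplicative error is allowed in addition. For square games, the earlier error $O(m^3)$ is thus replaced by the tight bound $\Theta(\min\{k,m^{3/2}\})$. The same upper bound $O(\min\{k,m^{3/2}\})$ holds when the column players have different strategy sets and payoffs. Finally, we show that the original problem is fixed-parameter tractable in $n$ and has an additive approximation scheme for fixed $m$.
\end{abstract}

\section{Introduction}

Players who respond myopically to one another can remain in a poor equilibrium indefinitely. A provider will not offer a new technology while its customers use the old one, and the customers will not switch while the provider stays put. An outside party can end such a deadlock with subsidies. It can always pay one side to jump directly to the better equilibrium, but it is often much cheaper to proceed through intermediate states, each of which makes the next one attractive.

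\citet{HWWZ24} formalized the search for the cheapest such transition in a game between one row player and $k$ column players, with $m\times n$ payoff matrices $R$ and $C$. They proved that recognizing instances of cost zero is NP-complete. This excludes every multiplicative guarantee and makes additive error the natural measure of quality. Their approximation theorem gives, in polynomial time, a transition of cost at most
\begin{equation}\label{eq:old}
\OPT+2m\bigl(2\|R\|_{1,1}+\|C\|_{1,1}\bigr),
\end{equation}
where $\|\cdot\|_{1,1}$ is the entrywise $\ell_1$ norm. For payoffs in $[0,1]$, the error term can be as large as $6m^2n$. Their hardness results do not say how large the error has to be. We answer this question up to a constant factor when $m$, $n$ and $k$ are polynomially related.

\subsection{Our contribution}

Let $\Delta_R$ and $\Delta_C$ be the most that the row player and a column player, respectively, can gain by a unilateral change of strategy in the bimatrix game $(R,C)$. Put
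\begin{gather}
\Delta=\min\{\Delta_R,\Delta_C\},\qquad d=\min\{m,n\},\qquad \psi(m,s)=\sqrt{s\ln(em/s)},\notag\\
\Phi=\min\bigl\{k\Delta,\ m\,\psi(m,d)\,\Delta_R\bigr\}.\label{eq:phi}
\end{gather}
Our results are as follows.
\begin{itemize}
\item For polynomially related $m,n,k$, it is NP-hard to distinguish $\OPT=0$ from $\OPT\ge\gamma_0\Phi$. The constant $\gamma_0>0$ is absolute and does not depend on the polynomial relation (Theorem~\ref{thm:hard} and Corollary~\ref{cor:hard}).
\item If in addition $k=o(d^{3/2})$, we obtain the exact leading constant. A direct jump costs at most $2k\Delta$, and for every fixed $\delta\in(0,1)$ it is NP-hard to distinguish $\OPT=0$ from $\OPT\ge(2-\delta)k\Delta$ (Theorem~\ref{thm:sharp}).
\item For every instance, a transition of cost $\OPT+O(\Phi)$ can be computed in deterministic polynomial time. Here $d$ may be replaced by the rank of $R$ (Theorem~\ref{thm:alg}). With $d$ replaced by $m$, the guarantee extends to heterogeneous column players (Corollary~\ref{cor:het}), a setting that \citet{HWWZ24} left for future work.
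\item With identical column players, the problem is fixed-parameter tractable in $n$. Moreover, additive error $\varepsilon\Delta_R$ can be achieved in time that is fixed-parameter in $m$ and $1/\varepsilon$ (Theorem~\ref{thm:fpt}).
\end{itemize}

A transition decomposes into hops between row strategies, and a cheapest one needs fewer than $m$ hops. Our algorithm keeps the shortest-path framework of Huang et al., but rounds the linear program of each hop by discrepancy minimization. This loses $O(\psi(m,d)\Delta_R)$ per hop.

Most of the work is in the lower bound, which must force this loss $\Omega(m)$ times. Our gadget for a single hop already uses a constant fraction of the available strategies, so we cannot place disjoint copies of it in series. We instead let all hops share one gadget. An error-correcting code on $O(\log m)$ further columns records the progress of the transition, and $O(\sqrt m)$ further rows make every shortcut expensive.

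\subsection{Related Work}

The closest work is that of \citet{HWWZ24}, and we know of no later improvement of \eqref{eq:old}. The model, the decomposition into alternating paths, and the use of linear programs as edge weights in a shortest-path computation are theirs. They also give exact algorithms with running times $O(m^2n^{2k})$ and $O(m^2k^{2n})$, prove NP-hardness for $m=2$, and solve a single-peaked case. Payments that induce a desired outcome were studied earlier by \citet{MT04} under the name $k$-implementation. \citet{Z24} use payments to steer no-regret learners, and \citet{HWCZ26} modify the payoff matrices to install a unique equilibrium. These models do not involve the optimization problem considered here.

Our tools come from discrepancy theory. \citet{Spe85} proved the bound $O(\psi(m,s))$ for $m$ sets on $s\le m$ elements. It was made algorithmic by \citet{Ban10} and \citet{LM15}, and deterministic algorithms are given by \citet{LRR17} and \citet{PV23}. Rounding a vector one binary digit at a time is due to \citet{LSV86}. \citet{Doe06} uses digit-by-digit rounding under cardinality constraints, and \citet{Rot12} and \citet{BN16} develop discrepancy-based rounding for approximation algorithms. Our Lemma~\ref{lem:round} is a combination of these known techniques.

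On the hardness side, \citet{CNN11} showed that it is NP-hard to distinguish discrepancy $0$ from discrepancy $\Omega(\sqrt s)$ for $O(s)$ sets on $s$ elements. They multiply a sparse gap instance by a Hadamard-type matrix. Our single-hop gadget starts from their idea. To gain the logarithmic factor in $\psi$, it selects tuples of Hadamard rows by short walks in an expander, a standard device in derandomization \citep{HLW06}.

\section{Preliminary}\label{sec:pre}

The row player has strategy set $[m]$, and each column player has strategy set $[n]$. All strategies are pure and all payoffs are rational. Since the column players are identical, we describe their choices by a \emph{profile} $x\in\mathbb Z_{\ge0}^n$ with $\sum_qx_q=k$, where $x_q$ counts the players on column $q$. Against $x$, row $j$ earns $(Rx)_j$. Against row $i$, a player on column $q$ earns $C(i,q)$.

In each round, the mediator compensates every player for not best responding to the previous round. Inducing profile $x$ after row $i$, and inducing row $j$ after profile $x$, cost respectively
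\[
T_i(x)=\sum_q x_q\Bigl(\max_{q'}C(i,q')-C(i,q)\Bigr),\qquad T_x(j)=\max_z\,(Rx)_z-(Rx)_j .
\]
Both quantities are nonnegative, and $(r,x)$ is an equilibrium if $T_r(x)=T_x(r)=0$. Huang et al.\ ask for an equilibrium in each of the $k$ bimatrix games. Our hard instances meet this stronger requirement, and our algorithms do not need it.

A \emph{transformation path} with $\tau$ rounds is a sequence $(r(1),x(1))\to\dots\to(r(\tau+1),x(\tau+1))$. Its cost is
\[
\sum_{t=1}^{\tau}\bigl(T_{r(t)}(x(t+1))+T_{x(t)}(r(t+1))\bigr).
\]

\noindent{\bf Problem:} OPT TRANSITION $(k,m,n)$.\\
{\bf Input:} Matrices $R$ and $C$, and two equilibria $(r(1),x(1))$ and $(r^*,x^*)$.\\
{\bf Output:} A cheapest transformation path from $(r(1),x(1))$ to $(r^*,x^*)$.
\medskip

We write $\OPT$ for the minimum cost. The payoff scales in \eqref{eq:phi} are
\[
\Delta_R=\max_{i,j,q}\bigl(R(i,q)-R(j,q)\bigr),\qquad \Delta_C=\max_{i,q,q'}\bigl(C(i,q)-C(i,q')\bigr).
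\]
Adding a constant to a column of $R$ or to a row of $C$ changes no reward. Hence assuming $\Delta_R,\Delta_C\le1$ is equivalent to assuming payoffs in $[0,1]$. For $1\le s\le m$, the function $\psi(m,s)$ is at least $1$ and nondecreasing in $s$, and $\psi(m,m)=\sqrt m$.

We use the alternating paths of Huang et al.\ in the following form.

\begin{definition}
A \emph{hop} $(i,x,j)$ consists of a row $i$, a profile $x$ and a row $j$. Its cost is $w(i,x,j)=T_i(x)+T_x(j)$. A \emph{route} is a sequence of hops $(i_{s-1},x^s,i_s)$, $s=1,\dots,\ell$, with $i_0=r(1)$ and $i_\ell=r^*$. Its cost is the sum of the costs of its hops.
\end{definition}

\begin{lemma}[\citealp{HWWZ24}]\label{lem:route}
A route of cost $W$ yields a transformation path of cost $2W$. A transformation path with $\tau$ rounds and cost $T$ yields two routes with total cost $T$ and $\tau+1$ hops in total. Hence $\OPT$ is twice the cost of a cheapest route, and this route can be chosen to repeat no row.
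\end{lemma}

\begin{proof}
Given a route, consider the path
\[
(i_0,x(1))\to(i_0,x^1)\to(i_1,x^1)\to(i_1,x^2)\to\dots\to(i_\ell,x^\ell)\to(i_\ell,x^*).
\]
Each of $T_{i_{s-1}}(x^s)$ and $T_{x^s}(i_s)$ is paid exactly twice. The only other payments are $T_{x(1)}(r(1))=0$ and $T_{r^*}(x^*)=0$.

Conversely, the $2\tau$ payments of a path are split between the sequences $r(1),x(2),r(3),\dots$ and $x(1),r(2),x(3),\dots$. Put $r(1)$ in front of the second sequence, and append $r^*$ to whichever sequence ends in $x^*$. This adds two payments of zero and produces two routes with $\tau+1$ hops in total. Finally, deleting the part of a route between two visits to the same row does not increase its cost.
\end{proof}

We rely on four published results. In a \emph{3CNF-5 formula}, each clause has three literals on distinct variables, and each variable occurs in exactly five clauses.

\begin{fact}[\citealp{Fei98}]\label{fact:pcp}
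There is a constant $\eta>0$ for which it is NP-hard to distinguish satisfiable 3CNF-5 formulas from those in which every assignment violates at least an $\eta$ fraction of the clauses.
\end{fact}

We call formulas of the second kind \emph{far}.

\begin{fact}[\citealp{GG81}; see \citealp{HLW06}, Section 8]\label{fact:exp}
For every perfect square $h\ge4$, one can construct in time polynomial in $h$ an $8$-regular multigraph on $h$ vertices whose second eigenvalue is at most $5\sqrt2$.
\end{fact}

\begin{fact}[\citealp{PV23}, Section 4; see also \citealp{LRR17}]\label{fact:spencer}
There are an absolute integer constant $\kappa$ and a deterministic polynomial-time algorithm that, given $A\in[-1,1]^{m\times s}$ with $1\le s\le m$, finds $\chi\in\{-1,1\}^s$ with $\|A\chi\|_\infty\le\kappa\,\psi(m,s)$.
\end{fact}

\begin{fact}[\citealp{Len83}]\label{fact:lenstra}
A mixed integer linear program with $s$ integer variables can be solved in time $f(s)$ times a polynomial in its encoding length, for some computable function $f$.
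\end{fact}

\section{Complexity Results}\label{sec:hard}

This section proves the following lower bound. Throughout the section, $m\ge3$.

\begin{theorem}\label{thm:hard}
There are absolute constants $\gamma_0,\Lambda>0$ with the following property. Suppose we are given a 3CNF-5 formula $\varphi$ with $N$ variables, integers $m,n,k$ with $\min\{m,n,k\}\ge\Lambda N\ln m$, and positive rationals $\Delta_R,\Delta_C$. Then we can construct an instance of OPT TRANSITION $(k,m,n)$ with payoff scales $\Delta_R,\Delta_C$ such that
\begin{itemize}
\item $\OPT=0$ if $\varphi$ is satisfiable, and
\item $\OPT\ge\gamma_0\Phi$ if $\varphi$ is far.
\end{itemize}
The construction is deterministic and takes time polynomial in $m$, $n$ and the encoding lengths of $k,\Delta_R,\Delta_C$.
\end{theorem}

We first build a system of equations that makes one hop expensive. We then build a game that uses this system in every hop, and finally we choose the parameters.

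\subsection{The Cost of One Hop}

The first lemma turns many small violations into one large violation, using few rows and only entries $\pm1$.

\begin{lemma}\label{lem:amp}
There is an absolute integer constant $K\ge32$ with the following property. Let $b\ge1$ be an integer and let $h\ge4$ be a power of $4$. In time polynomial in $hK^b$, one can construct a $\pm1$ matrix $G$ with $bh$ columns and at most $hK^b$ rows such that every $v=(v_1,\dots,v_b)\in(\mathbb R^h)^b$ satisfies
\[
\max_t\,(Gv)_t\ \ge\ \frac b4\,\min_{\ell}\|v_\ell\|_2 .
\]
\end{lemma}

\begin{proof}
Take the graph of Fact~\ref{fact:exp} on $[h]$. By the spectral bound on edge expansion, at least $(8-5\sqrt2)|U|/2$ edges leave any set $U$ of at most $h/2$ vertices. So $U$ has at least $|U|/20$ neighbors outside itself. Form a new graph by joining vertices at distance at most $29$, and let $\dist$ be its metric. Its degree is bounded by an absolute constant $D$. Since $1.05^{29}>4$, for every $U\subseteq[h]$ and every integer $j\ge0$ we have
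\begin{equation}\label{eq:ball}
|\{i:\dist(i,U)\le j\}|\ge\min\{4^j|U|,\ h/2\}.
\end{equation}

Let $H$ be the $h\times h$ Sylvester--Hadamard matrix, with rows $H_1,\dots,H_h$. The rows of $G$ are all vectors
\[
(\chi_1H_{i_1},\dots,\chi_bH_{i_b})\quad\text{with }\chi\in\{-1,1\}^b\text{ and }\sum_{\ell=1}^b\dist(i,i_\ell)\le3b\text{ for some }i\in[h].
\]
We can enumerate them by choosing $i$, the signs, $b$ lengths with sum at most $3b$, and walks of these lengths from $i$. There are at most $h\,2^b\binom{4b}{b}D^{3b}\le hK^b$ choices, where $K=32D^3$.

The rows of $G$ are closed under negation, so the claim is trivial if some $v_\ell=0$. Otherwise, scale $v$ so that $\min_\ell\|v_\ell\|_2=1$, and put $u_\ell=Hv_\ell$. The signs $\chi$ are arbitrary. It therefore suffices to find an allowed tuple $(i_1,\dots,i_b)$ with $\sum_\ell|u_\ell(i_\ell)|\ge b/4$. If $|u_\ell(i)|\ge b$ for some $\ell$ and $i$, the tuple $(i,\dots,i)$ works. So assume that all these entries are less than $b$ in absolute value.

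We claim that for each $\ell$ there is an integer $j_\ell\ge1$ such that
\[
U_\ell=\{i:|u_\ell(i)|\ge j_\ell/2\}\quad\text{has at least }4^{-j_\ell}h\text{ elements.}
\]
Indeed, for uniformly random $i$ we have $\mathbb E\,u_\ell(i)^2=\|v_\ell\|_2^2\ge1$. If no such $j_\ell$ existed, then
\[
\mathbb E\,u_\ell(i)^2\le\frac14+\sum_{j\ge1}\frac{2j+1}{4}\Pr\bigl[|u_\ell(i)|\ge j/2\bigr]\le\frac14+\sum_{j\ge1}\frac{2j+1}{4}\,4^{-j}=\frac59,
\]
a contradiction. Since $U_\ell$ is nonempty, we also have $j_\ell<2b$.

By \eqref{eq:ball}, for each $\ell$ at least half of the vertices lie within distance $j_\ell$ of $U_\ell$. By averaging, some vertex $i$ has this property for at least $b/2$ indices $\ell$. Add these indices to a set $J$, one at a time, until $\sum_{\ell\in J}j_\ell\ge b/2$. At that point the sum is less than $b/2+2b\le3b$. For $\ell\in J$, choose $i_\ell\in U_\ell$ within distance $j_\ell$ of $i$. For $\ell\notin J$, put $i_\ell=i$. This tuple is allowed, and $\sum_\ell|u_\ell(i_\ell)|\ge\sum_{\ell\in J}j_\ell/2\ge b/4$.
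\end{proof}

\begin{lemma}\label{lem:test}
There are absolute constants $\gamma_1,\Lambda_1>0$ with the following property. Given a 3CNF-5 formula $\varphi$ with $N$ variables and integers $m\ge p\ge\Lambda_1N\ln m$, one can construct in time polynomial in $m$ a matrix $A\in[-1,1]^{M\times P}$ and a vector $f\in[-p,p]^M$, where $M\le m/4$ and $P\le p$, such that the following hold.
\begin{enumerate}
\item If $\varphi$ is satisfiable, then $Ay=f$ for some $y\in\mathbb Z_{\ge0}^P$ with $\|y\|_1\le p$.
\item If $\varphi$ is far, then $\max_t\,(Ay-f)_t\ge\gamma_1\psi(m,p)$ for every $y\in\mathbb Z_{\ge0}^P$.
\end{enumerate}
\end{lemma}

\begin{proof}
Introduce an unknown for each of the $2N$ literals and for each of the $5N/3$ clauses. The \emph{base system} has the equations
\[
y_\xi+y_{\neg\xi}=1\quad\text{for each variable }\xi,\qquad
y_{\lambda_1}+y_{\lambda_2}+y_{\lambda_3}-y_\omega=1\quad\text{for each clause }\omega=\lambda_1\vee\lambda_2\vee\lambda_3 .
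\]
It has at most $3N$ equations and at most $4N$ unknowns. Each unknown appears in at most six equations, with coefficient $\pm1$. A satisfying assignment gives a nonnegative integer solution of total weight at most $N+2\cdot5N/3\le5N$.

Suppose that $\varphi$ is far and that a nonnegative integer vector $y$ violates $u$ equations. Set $\xi$ to true exactly when $y_\xi\ge1$. A clause is satisfied whenever its own equation and the equations of its three variables hold. So at most $5u$ clauses are violated, which gives $u\ge\eta N/3$. Each violated equation is off by at least $1$.

Let $b=1+\lfloor\log_K(m/p)\rfloor$, so that
\[
\frac{\ln(em/p)}{1+\ln K}\le b\le2\ln m\qquad\text{and}\qquad K^b\le \frac{Km}p .
\]
Take $\Lambda_1=96K$, and let $h$ be the largest power of $4$ that is at most $p/(4Kb)$. Then
\[
h\ge\frac{p}{16Kb}\ge3N,\qquad hK^b\le\frac m4,\qquad 2bh\le p .
\]
A \emph{block} consists of $\lfloor h/(3N)\rfloor\ge h/(6N)$ copies of the base system, padded to exactly $h$ equations by equations $0=0$. Let $Ey=f_0$ be the system made of $b$ blocks, where all copies use disjoint unknowns. With $G$ from Lemma~\ref{lem:amp}, put
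\[
A=\tfrac16GE,\qquad f=\tfrac16Gf_0 .
\]
The columns of $E$ have $\ell_1$ norm at most $6$, so the entries of $A$ lie in $[-1,1]$. Moreover, $M\le m/4$, $P\le4bh/3\le p$ and $\|f\|_\infty\le bh\le p$.

If $\varphi$ is satisfiable, solving every copy gives $Ay=f$ with $\|y\|_1\le5bh/3\le p$. If $\varphi$ is far, then for every $y\in\mathbb Z_{\ge0}^P$, each block of $Ey-f_0$ has squared Euclidean norm at least $\frac h{6N}\cdot\frac{\eta N}3=\frac{\eta h}{18}$. Lemma~\ref{lem:amp} gives
\[
\max_t\,(Ay-f)_t\ge\frac b{24}\sqrt{\frac{\eta h}{18}} .
\]
The claim follows because $b^2h\ge bp/(16K)\ge\psi(m,p)^2/(16K(1+\ln K))$.
\end{proof}

\subsection{Forcing Many Hops}

In our game, a small fraction of the column players represents the vector $y$. The other players record the stage of the transition by occupying a set of columns, which we call an address.

\begin{definition}
An \emph{$\varepsilon$-address system} of length $L$ and width $a\ge1$ consists of a finite set $Z$, subsets $S_1,\dots,S_L\subseteq Z$ of size $a$, and a nonempty family $\mathcal F$ of subsets of $Z$, such that
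\begin{enumerate}
\item for all $i\ne j$, some $F\in\mathcal F$ contains $S_i\cap S_j$, and
\item $|F\cap S_j|\le\varepsilon a$ for all $F\in\mathcal F$ and all $j$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:game}
Let $0<\varepsilon\le1/8$ be rational. Let $\varphi,m,p$ be as in Lemma~\ref{lem:test}, with $p\le\varepsilon k$. Suppose we are given an $\varepsilon$-address system with
\[
L\ge2,\qquad a\le k,\qquad L+1+|\mathcal F|\le3m/4,\qquad p+|Z|+2\le n .
\]
Put $\sigma=1+\varepsilon$ if $\mathcal F=\{\emptyset\}$, and $\sigma=2$ otherwise. For any positive rationals $\Delta_R,\Delta_C$, one can construct in polynomial time an instance of OPT TRANSITION $(k,m,n)$ with these payoff scales, such that $\OPT=0$ if $\varphi$ is satisfiable, and
\[
\OPT\ \ge\ \frac1\sigma\min\bigl\{2(1-4\varepsilon)k\Delta,\ \varepsilon\gamma_1(L-1)\psi(m,p)\Delta_R\bigr\}
\]
if $\varphi$ is far.
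\end{lemma}

\begin{proof}
Take $A$ and $f$ from Lemma~\ref{lem:test}, and let $Y$ index the columns of $A$. The columns of the game are the elements of the disjoint sets $Y$ and $Z$, two special columns $c^0$ and $c^*$, and enough dummy columns to make $n$ in total. Set $A_{tq}=0$ for $q\notin Y$.

There are \emph{ladder rows} $r^0,\dots,r^L$, a \emph{guard row} $g_F$ for each $F\in\mathcal F$, and a \emph{test row} $t$ for each row of $A$. We add copies of a guard row to make $m$ rows in total. The row player's payoffs, which we rescale at the end, are
\begin{align*}
R(r^0,q)&=\varepsilon\cdot\mathbf 1[q=c^0],\\
R(r^j,q)&=\begin{cases}0&\text{if }q\in Y\cup S_j,\\ \varepsilon&\text{if }j=L\text{ and }q=c^*,\\ -1&\text{otherwise,}\end{cases}\qquad(1\le j\le L)\\
R(g_F,q)&=\mathbf 1[q\in Y\cup F]-3\varepsilon,\\
R(t,q)&=\tfrac\varepsilon2\bigl(A_{tq}-f_t/k\bigr).
\end{align*}
The entries of the test rows lie in $[-\varepsilon,\varepsilon]$. If a profile $x$ restricts to $y$ on $Y$, then
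\begin{equation}\label{eq:test}
(Rx)_t=\tfrac\varepsilon2(Ay-f)_t .
\end{equation}
The column players' payoffs are $C(i,q)=\mathbf 1[q\in B(i)]$, where
\[
B(r^j)=Y\cup S_{j+1}\cup\{c^0\}\quad(0\le j<L),\qquad B(r^L)=\{c^*\},
\]
and $B(i)=\{c^0\}$ for every guard or test row $i$. Thus $T_i(x)$ is the number of players outside $B(i)$.

Both $(r^0,c^0)$ and $(r^L,c^*)$ are Nash equilibria of the bimatrix game. The initial equilibrium is $r^0$ with all column players on $c^0$. The target is $r^L$ with all column players on $c^*$.

\medskip\noindent{\bf Satisfiable formulas.}
Let $Ay=f$ with $y\in\mathbb Z_{\ge0}^Y$ and $\|y\|_1\le p\le\varepsilon k$. For $1\le j\le L$, let $x^j$ agree with $y$ on $Y$ and spread the remaining players as evenly as possible over $S_j$. All players are in $B(r^{j-1})$, so $T_{r^{j-1}}(x^j)=0$.

Against $x^j$, row $r^j$ earns $0$ and the other ladder rows earn at most $0$. The test rows earn $0$ by \eqref{eq:test}. Each column of $S_j$ holds at most $\lceil k/a\rceil\le2k/a$ players, so a guard row earns at most
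\[
\varepsilon k+\varepsilon a\cdot\frac{2k}a-3\varepsilon k=0 .
\]
Hence $T_{x^j}(r^j)=0$. The hops $(r^{j-1},x^j,r^j)$ form a route of cost zero.

\medskip\noindent{\bf Far formulas.}
Consider any route that repeats no row. No hop of it starts at $r^L$. Call a hop $(i,x,r^j)$ a \emph{shortcut} if $j\ge1$ and $i\ne r^{j-1}$.

Suppose first that the route contains a shortcut $(i,x,r^j)$. Since $i\ne r^L$, we have $c^*\notin B(i)$. If $i$ is a guard or test row, then $B(i)\cap(Y\cup S_j\cup\{c^*\})$ is empty. If $i=r^{j'}$, this intersection is $Y\cup(S_{j'+1}\cap S_j)$, where $j'+1\ne j$. In both cases it is contained in $Y\cup F$ for some $F\in\mathcal F$.

Let $v$ be the number of players outside $Y\cup S_j\cup\{c^*\}$. At least $k-T_i(x)-v$ players then lie in $Y\cup F$, so
\[
(Rx)_{g_F}\ge(1-3\varepsilon)k-T_i(x)-v,\qquad\text{whereas}\qquad (Rx)_{r^j}\le\varepsilon k-v .
\]
Subtracting the two bounds gives
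\begin{equation}\label{eq:shortcut}
T_i(x)+T_x(r^j)\ge(1-4\varepsilon)k .
\end{equation}

Suppose next that the route has no shortcut. Reading it backwards from $r^L$, we see that its rows are exactly $r^0,r^1,\dots,r^L$. For $1\le j<L$, row $r^j$ has no positive entry. By \eqref{eq:test} and Lemma~\ref{lem:test}, every profile $x$ therefore satisfies
\begin{equation}\label{eq:step}
T_x(r^j)\ge\tfrac\varepsilon2\gamma_1\psi(m,p)\qquad(1\le j<L).
\end{equation}
The route pays this amount $L-1$ times.

\medskip\noindent{\bf Scaling.}
The payoff scale of $C$ is $1$. The payoff scale of $R$ is positive, and it is at most $2$ because all entries lie in $[-1,1]$. If $\mathcal F=\{\emptyset\}$, the columns in $Y$ have entries in $[-\varepsilon,1-3\varepsilon]$, and all other columns have entries in $[-1,\varepsilon]$. So in either case the scale of $R$ is at most $\sigma$.

To reach the prescribed scales, we multiply $C$ by $\Delta_C$ and $R$ by a factor of at least $\Delta_R/\sigma$. Routes of cost zero keep cost zero. The bound \eqref{eq:shortcut} is multiplied by at least $\Delta/\sigma$, and the bound \eqref{eq:step} by at least $\Delta_R/\sigma$. Lemma~\ref{lem:route} completes the proof.
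\end{proof}

\subsection{General Values of $k$, $m$ and $n$}

Since $n$ may be much smaller than $m$, we need $\Omega(m)$ addresses on few columns, with few guard rows. A greedy Gilbert--Varshamov code over a large constant alphabet provides them.

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Put $\varepsilon=1/8$, $p=\lfloor\min\{m,n,k\}/8\rfloor$, $L=\lfloor m/2\rfloor-1$ and $Q=2^{24}$. Let $a$ be the least multiple of $8$ with $4^a\ge m$. Then $a=O(\ln m)$ and $2^a\le256\sqrt m$.

Choose words in $[Q]^a$ greedily, so that any two agree in fewer than $a/8$ positions. Each chosen word excludes at most $2^aQ^{7a/8}$ words. We therefore obtain at least $Q^{a/8}2^{-a}=4^a\ge L$ words. This takes polynomial time, since $Q^a=O(m^{12})$. Let $Z=[a]\times[Q]$, and let $S_j$ be the set of (position, symbol) pairs of the $j$-th word. Let
\[
\mathcal F=\{I\times[Q]:\ I\subseteq[a],\ |I|=a/8\}.
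\]
This is a $\frac18$-address system with $|Z|=O(\ln m)$ and $|\mathcal F|\le256\sqrt m$.

If $\Lambda$ is a large enough absolute constant, all hypotheses of Lemmas~\ref{lem:test} and~\ref{lem:game} hold, and $L-1\ge m/4$. So $\OPT=0$ for satisfiable $\varphi$, while for far $\varphi$,
\[
\OPT\ge\frac12\min\Bigl\{k\Delta,\ \frac{\gamma_1}{32}\,m\,\psi(m,p)\,\Delta_R\Bigr\}.
\]
If $k\ge d$, then $d/16\le p\le d$, and hence $\psi(m,p)\ge\psi(m,d)/4$. If $k<d$, then $m\,\psi(m,p)\Delta_R\ge k\Delta$. In both cases $\OPT\ge\gamma_0\Phi$, with $\gamma_0=\min\{1/2,\gamma_1/256\}$.
\end{proof}

\subsection{When $k$ is small compared with $d^{3/2}$}

In this range we can afford a separate column for each address. This yields the exact constant.

\begin{theorem}\label{thm:sharp}
For every $\delta\in(0,1)$ there are constants $\Lambda_\delta,\gamma_\delta>0$ such that the following holds. If $\min\{m,n,k\}\ge\Lambda_\delta N\ln m$ and $k\le\gamma_\delta d^{3/2}$, then the conclusion of Theorem~\ref{thm:hard} holds with $(2-\delta)k\Delta$ in place of $\gamma_0\Phi$.
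\end{theorem}

\begin{proof}
Fix a rational $\varepsilon\in(0,1/8]$ with $2(1-4\varepsilon)/(1+\varepsilon)\ge2-\delta$. Put $p=\lfloor\varepsilon\min\{d,k\}\rfloor$ and $L=\lfloor d/4\rfloor$. Use the address system $Z=[L]$, $S_j=\{j\}$, $\mathcal F=\{\emptyset\}$. For large $\Lambda_\delta$, Lemma~\ref{lem:game} applies with $\sigma=1+\varepsilon$. Since $\psi(m,p)\ge\sqrt p$, we also have
\[
\varepsilon\gamma_1(L-1)\psi(m,p)\ge\frac{\gamma_1\varepsilon^{3/2}}{16}\,d\sqrt{\min\{d,k\}} .
\]
The right-hand side is at least $2k$. For $k\ge d$ this holds if we take $\gamma_\delta=\gamma_1\varepsilon^{3/2}/32$. For $k<d$ it holds because $k\ge\Lambda_\delta$ is large. So the minimum in Lemma~\ref{lem:game} is attained by its first term, and $\OPT\ge(2-\delta)k\Delta$ for far $\varphi$.
\end{proof}

We can now state precisely what we mean by polynomially related parameters. Call a sequence of tuples $(m,n,k,\Delta_R,\Delta_C)$ with positive entries, indexed by $t=1,2,\dots$, \emph{admissible} if the $t$-th tuple can be computed in time polynomial in $t$, and there is a constant $\zeta>0$ such that $t^\zeta\le m,n,k\le t^{1/\zeta}$ for all large $t$.

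\begin{corollary}\label{cor:hard}
Consider the instances whose parameters belong to a fixed admissible sequence. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm always returns a transformation path of cost less than $\alpha\cdot\OPT+\gamma_0\Phi$, for any $\alpha\ge1$. If $k=o(d^{3/2})$ along the sequence, the same holds for $\alpha\cdot\OPT+(2-\delta)k\Delta$, for every fixed $\delta\in(0,1)$.
\end{corollary}

\begin{proof}
Given a formula with $N$ variables, choose $t=N^{O(1)}$ so large that the $t$-th tuple meets the hypotheses of Theorem~\ref{thm:hard}, or of Theorem~\ref{thm:sharp} for the second claim. On the resulting instance, the algorithm's cost is below the additive term if the formula is satisfiable. It is at least the additive term if the formula is far. By Fact~\ref{fact:pcp}, this implies $\mathrm P=\mathrm{NP}$.
\end{proof}

\section{Approximation Results}\label{sec:alg}

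We now match Theorem~\ref{thm:hard}. The reward $T_i(x)$ paid to the column players is linear in $x$, so we can round a fractional profile without increasing it. The change in the row player's reward is controlled by Fact~\ref{fact:spencer}. Let $\kappa'=2\kappa+1$.

\subsection{Rounding a Fractional Profile}

\begin{lemma}\label{lem:round}
Let $A\in[-1,1]^{m\times n}$ have rank at most $\rho$, where $1\le\rho\le m$. Let $\theta\in\mathbb Q^n$, and let $[n]$ be partitioned into groups. Suppose that $x\in\mathbb Q_{\ge0}^n$ has an integer sum on each group. Then one can find in deterministic polynomial time a vector $\hat x\in\mathbb Z_{\ge0}^n$ with the same group sums such that
\[
\theta\cdot\hat x\le\theta\cdot x\qquad\text{and}\qquad\|A(\hat x-x)\|_\infty\le\kappa'\psi(m,\rho).
\]
\end{lemma}

\begin{proof}
We proceed in three steps. Each step preserves nonnegativity and the group sums, and does not increase the inner product with $\theta$.

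First, minimize $\theta\cdot z$ over the polytope of vectors $z$ that have the same group sums as $x$ and satisfy $Az=Ax$ and $\lfloor x_q\rfloor\le z_q\le\lceil x_q\rceil$ for all $q$. Take an optimal vertex $z$, and let $I$ be its set of non-integer coordinates. The columns of the equality constraints indexed by $I$ are linearly independent. A group that meets $I$ does so in at least two coordinates, because its sum is an integer. Therefore $|I|\le\rho+|I|/2$, that is, $|I|\le2\rho$. From now on, only coordinates in $I$ change.

Second, let $\beta=\lceil\log_2(4\rho)\rceil$. In each group that meets $I$, pick a coordinate of $I$ with least $\theta_q$. Round the group's other coordinates down to multiples of $2^{-\beta}$, and add the removed amounts to the picked coordinate. Since the group sum is an integer, the picked coordinate also becomes a multiple of $2^{-\beta}$. The vector moves by at most $2|I|2^{-\beta}\le1$ in $\ell_1$ norm. So $Az$ moves by at most $1$ in $\ell_\infty$ norm.

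Third, for $t=\beta,\beta-1,\dots,1$, we turn a vector of multiples of $2^{-t}$ into a vector of multiples of $2^{-t+1}$. In each group, an even number of coordinates are odd multiples of $2^{-t}$. Pair them within their groups as $(q_1,q_1'),\dots,(q_s,q_s')$, where $s\le\rho$. If $s=0$, there is nothing to do. Otherwise, write $\mathbf e_q$ for the $q$-th unit vector, and apply Fact~\ref{fact:spencer} to the matrix with columns $\frac12A(\mathbf e_{q_\ell}-\mathbf e_{q'_\ell})$. This gives signs $\chi_\ell$ such that
\[
v=\sum_{\ell=1}^s\chi_\ell(\mathbf e_{q_\ell}-\mathbf e_{q'_\ell})\qquad\text{satisfies}\qquad\|Av\|_\infty\le2\kappa\,\psi(m,\rho).
\]
Replace $v$ by $-v$ if $\theta\cdot v>0$, and add $2^{-t}v$ to $z$. Each paired coordinate was at least $2^{-t}$, so it stays nonnegative, and it becomes a multiple of $2^{-t+1}$.

The final vector $\hat x$ is integral, and $\|A(\hat x-x)\|_\infty\le1+\sum_{t\ge1}2^{-t}\cdot2\kappa\,\psi(m,\rho)\le\kappa'\psi(m,\rho)$.
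\end{proof}

\subsection{Approximation Algorithm}

If $\Delta_R=0$, the single hop $(r(1),x(1),r^*)$ is free. So assume $\Delta_R>0$. For a row $j$, define the matrix $D^j$ by $D^j(z,q)=R(z,q)-R(j,q)$. Its entries lie in $[-\Delta_R,\Delta_R]$, its rank is at most that of $R$, and $T_x(j)=\max_z(D^jx)_z$. The cost of any hop from $i$ to $j$ is therefore at least the value of the linear program
\begin{equation}\label{eq:lp}
\begin{aligned}
\min\quad&T_i(x)+u\\
\text{s.t.}\quad&u\ge(D^jx)_z\quad\text{for all }z\in[m],\\
&x_1+\dots+x_n=k,\quad x\ge0 .
\end{aligned}
\end{equation}

\begin{algorithm}[ht]
\KwInput{$R$, $C$, and equilibria $(r(1),x(1))$ and $(r^*,x^*)$}
\KwOutput{A transformation path between the two equilibria}
\For{all $i,j\in[m]$}{
Solve \eqref{eq:lp}\;
Round the solution to a profile $x^{ij}$ by Lemma~\ref{lem:round}, with one group, $A=D^j/\Delta_R$ and $\theta\cdot x=T_i(x)$\;
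}
For $(i,j)=(r(1),r^*)$, replace $x^{ij}$ by whichever of $x^{ij}$, $x(1)$ and $x^*$ gives the cheapest hop\;
Find a shortest path from $r(1)$ to $r^*$ in the digraph on $[m]$ with weights $w(i,x^{ij},j)$\;
Convert the resulting route into a transformation path by Lemma~\ref{lem:route}\;
\caption{Transition by Discrepancy Rounding}\label{alg:main}
\end{algorithm}

\begin{theorem}\label{thm:alg}
Let $\rho=\rank R$. Algorithm~\ref{alg:main} runs in deterministic polynomial time, even if $k$ is written in binary. It returns a transformation path of cost at most
\[
\min\bigl\{2k\Delta,\ \OPT+2\kappa'(m-1)\psi(m,\rho)\Delta_R\bigr\}\ \le\ \OPT+2\kappa'\Phi .
\]
Moreover, if some transformation path between the two equilibria has $\tau$ rounds and cost $T$, then the returned path costs at most $T+\kappa'(\tau+1)\psi(m,\rho)\Delta_R$.
\end{theorem}

\begin{proof}
The algorithm solves and rounds $m^2$ linear programs and computes one shortest path, so it takes polynomial time.

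Put $\mu=\kappa'\psi(m,\rho)\Delta_R$. By Lemma~\ref{lem:round}, rounding does not increase $T_i(x)$, and it increases $\max_z(D^jx)_z$ by at most $\mu$. Hence $w(i,x^{ij},j)\le w(i,x,j)+\mu$ for every profile $x$. Let $W$ be the cost of the route found, so that the output costs $2W$. Every route with $\ell$ hops and cost $W'$ gives a walk in the digraph, and so
\begin{equation}\label{eq:compare}
W\le W'+\ell\mu .
\end{equation}
By Lemma~\ref{lem:route}, some route has cost $\OPT/2$ and at most $m-1$ hops. Thus $2W\le\OPT+2(m-1)\mu$.

Next, $w(r(1),x(1),r^*)=T_{x(1)}(r^*)\le k\Delta_R$ and $w(r(1),x^*,r^*)=T_{r(1)}(x^*)\le k\Delta_C$. Thus $2W\le2k\Delta$. Since $\rho\le d$, the two bounds together give $2W\le\OPT+2\kappa'\Phi$.

For the last claim, split the given path into two routes by Lemma~\ref{lem:route}. Adding \eqref{eq:compare} for these two routes gives $2W\le T+(\tau+1)\mu$.
\end{proof}

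Assume $\mathrm P\ne\mathrm{NP}$. Theorem~\ref{thm:alg} and Corollary~\ref{cor:hard} show that, along every admissible sequence, the best additive error achievable in polynomial time is $\Theta(\Phi)$. When $k=o(d^{3/2})$, the constant $2$ in the bound $2k\Delta$ is also optimal.

\subsection{Heterogeneous Column Players}

Now let each column player $l$ have its own strategy set and its own payoff matrices $R_l$ and $C_l$, all listed in the input. The row player earns the sum of its $k$ payoffs. As before, each player is compensated for its loss relative to its own best response. Define $\Delta_R$ and $\Delta_C$ as the maxima of the payoff scales over the $k$ bimatrix games.

\begin{corollary}\label{cor:het}
With heterogeneous column players, a transformation path of cost at most $\OPT+2\kappa'\min\{k\Delta,\ m^{3/2}\Delta_R\}$ can be found in deterministic polynomial time.
\end{corollary}

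\begin{proof}
Let $R=[R_1\ \cdots\ R_k]$, and let the columns of each player form one group. A profile is now a nonnegative integer vector with sum $1$ on each group. The reward $T_i(x)$ is still linear, the formula for $T_x(j)$ is unchanged, and the proof of Lemma~\ref{lem:route} applies as written. In \eqref{eq:lp}, replace the equation $\sum_qx_q=k$ by the $k$ group equations. Apply Lemma~\ref{lem:round} with these groups and $\rho=m$. The proof of Theorem~\ref{thm:alg} then gives the claim, since $\psi(m,m)=\sqrt m$.
\end{proof}

By Corollary~\ref{cor:hard} with $n=m$, this bound is also tight up to a constant for polynomially related $m$ and $k$, unless $\mathrm P=\mathrm{NP}$.

\section{Tractable Cases}

We return to identical column players. Theorem~\ref{thm:hard} requires both $m$ and $n$ to be large, and more can be done when either is small. In the $O(m^2k^{2n})$ algorithm of Huang et al., the exponent of $k$ grows with $n$. This dependence can be removed. For small $m$, their hardness result for $m=2$ rules out exact algorithms unless $\mathrm P=\mathrm{NP}$, but the additive error can be made arbitrarily small.

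\begin{theorem}\label{thm:fpt}
There are computable functions $f_1,f_2$ such that the following hold, even if $k$ is written in binary.
\begin{enumerate}
\item An optimal transformation path can be found in time $f_1(n)$ times a polynomial in the input length.
\item For every rational $\varepsilon>0$, a transformation path of cost at most $\OPT+\varepsilon\Delta_R$ can be found in time $f_2(m,\varepsilon)$ times a polynomial in the input length.
\end{enumerate}
\end{theorem}

\begin{proof}
For the first claim, require $x$ to be integral in \eqref{eq:lp}. The program has $n$ integer variables, so Fact~\ref{fact:lenstra} gives a cheapest hop between each pair of rows. A shortest-path computation and Lemma~\ref{lem:route} then give an optimal path.

For the second claim, assume $\Delta_R>0$ and put $\delta=\varepsilon/(2\kappa'm^2)$. Fix rows $i$ and $j$. Write $D^j=D_0+\delta\Delta_RA$, where $D_0$ is obtained by rounding every entry down to a multiple of $\delta\Delta_R$, and $A$ has entries in $[0,1]$. Put two columns in the same group when they are equal in $D_0$. There are at most $(2/\delta+2)^m$ groups.

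Use Fact~\ref{fact:lenstra} to solve \eqref{eq:lp} under the extra requirement that every group sum is an integer. The optimal value is still at most the cost of any hop from $i$ to $j$. Round the solution $x$ to $\hat x$ by Lemma~\ref{lem:round}, using these groups, the matrix $A$, and the objective $T_i$. The group sums are preserved, so $D_0(\hat x-x)=0$. Hence the cost of the hop rises by at most $\kappa'\delta\Delta_R\sqrt m$. As in the proof of Theorem~\ref{thm:alg}, the total error is at most $2m$ times this amount, which is at most $\varepsilon\Delta_R$.
\end{proof}

\section{Conclusions and Future Work}

We gave a polynomial-time algorithm for equilibrium transition with additive error $O(\Phi)$. Assuming $\mathrm P\ne\mathrm{NP}$, we showed that this is optimal up to an absolute constant when $m$, $n$ and $k$ are polynomially related. The two terms of $\Phi$ correspond to two ways of proceeding: the mediator pays one side to jump, or it rounds an optimal fractional transition hop by hop. In the worst case, no efficient method improves on the better of the two by more than a constant factor.

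Several questions remain. We found the leading constant only for $k=o(d^{3/2})$. Our lower bound does not cover very unbalanced games, such as those with $m$ exponential in $n$. The running time in Theorem~\ref{thm:fpt} grows very quickly with $m$, and it would be useful to have a single-exponential dependence. Finally, with several row players the number of joint row strategies can be exponential, so the shortest-path approach no longer applies directly.

\end{document}
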